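# A short proof that node perturbation learns the feedback weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A network can avoid weight transport by learning its feedback weights from noise. Lansdell, Prakash and Kording fit these weights by least squares to node perturbation estimates of the gradient. Their main theorem says that the fit recovers the forward weights in the final layer of a non-linear network, and in all layers of a linear one. Here we give a short proof, with no power series and no estimates of higher moments. One limit of a difference quotient, substituted into the normal equations, gives both results. It also gives consistency in all layers of a non-linear network, which they left open. We state three of their assumptions in the form in which their argument needs them, and show by counterexample that none of these clarifications can be omitted.

## 1 Introduction

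How can a neuron find out what its activity contributed to an error made several layers away? Backpropagation sends the error back through the transposed forward weights, but it is unclear how a biological circuit would obtain a copy of those weights. Fixed random feedback is sometimes enough (Lillicrap et al., 2016; Nøkland, 2016). Alternatively, neurons can correlate their own fluctuations with a global loss (Williams, 1992; Fiete & Seung, 2006), at the price of a variance that grows with the network.

Lansdell et al. (2020) combine these ideas, using perturbations to train the feedback pathway. They justify the method with a consistency theorem. Their proof expands the loss in a Taylor series, bounds the terms through the moments of the noise, and separates the regression error into a bias and an orthogonal residual. Lower layers require a second, limiting system of error signals. That step is confined to linear networks, because the error signals depend on estimated weights and so are not independent across samples.

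Here we replace this analysis with two observations. First, the perturbation estimate is a difference quotient, so one derivative determines its limit. Second, every synthetic error is a matrix that depends only on the feedback weights, multiplied by a vector that depends only on the data. Estimated weights therefore factor out of all sample averages, whatever the activation function. The complete proof is one lemma followed by substitution (Appendix A).

## 2 Estimating feedback weights from perturbations

### 2.1 Basic setup

We keep the model of Lansdell et al. (2020). A network with fixed weights $W^i\in\mathbb R^{n_i\times n_{i-1}}$ computes
$$h^0=x,\qquad h^i=\sigma(W^ih^{i-1}),\qquad 1\le i\le N+1,$$
and its output $\hat y=h^{N+1}$ incurs a loss $L(y,\hat y)$. Put $d^i=\sigma'(W^ih^{i-1})$. Feedback matrices $B=(B^i)$ produce the synthetic errors
$$\tilde e^{N+1}=d^{N+1}\circ\nabla_{\hat y}L,\qquad \tilde e^i=d^i\circ\big((B^{i+1})^{\mathsf T}\tilde e^{i+1}\big),\tag{1}$$
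where $\circ$ is the entrywise product. The choice $B=W$ gives the true errors $e^i$. So that these are defined, $\sigma$ and $L$ are taken to be differentiable, almost surely, at the points where (1) evaluates their derivatives.

### 2.2 Gradient estimates from noise

For a given $(x,y)$, let $F(u)$ be the loss when a vector $u^i$ is added to the output of each layer $i$. By the chain rule $F$ is differentiable at $0$, and the block of $\nabla F(0)$ belonging to layer $i-1$ is
$$\lambda^{i-1}=(W^i)^{\mathsf T}e^i.$$
The noise $\xi=(\xi^i)$ is independent of the data, with mean zero and identity covariance. At noise level $c>0$, the node perturbation estimate and its bias are
$$\hat\lambda^i=\frac{F(c\xi)-F(0)}{c}\,\xi^i,\qquad \mathcal E^i(c)=\mathbb E[\hat\lambda^i\mid x,y]-\lambda^i.$$
All layers may be perturbed at once. The errors (1) are always computed without noise.

### 2.3 Fitting the feedback weights

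Write $\langle\cdot\rangle$ for the average over $T$ independent draws of $(x,y,\xi)$. The normal equations for minimizing $\langle|(B^i)^{\mathsf T}\tilde e^i-\hat\lambda^{i-1}|^2\rangle$ over $B^i$ give
$$(\hat B^i)^{\mathsf T}=\big\langle\hat\lambda^{i-1}(\tilde e^i)^{\mathsf T}\big\rangle\,\big\langle\tilde e^i(\tilde e^i)^{\mathsf T}\big\rangle^{-1}.\tag{2}$$
This is the unique minimizer whenever the inverse exists. The layers are fitted from the top down on the same samples, so $\tilde e^i$ in (2) is computed with $\hat B^{N+1},\dots,\hat B^{i+1}$. Fitting $B^1$ requires noise on the input. If there is none, omit $i=1$ throughout.

Like the original proof, ours applies the law of large numbers. We therefore take the two products averaged in (2) to be integrable, for each fixed $B$ and all $c$ in some interval $(0,c_0]$.

## 3 Theoretical results

The results are numbered as in Lansdell et al. (2020). Precise statements are in Appendix A. We begin with the final layer.

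**Theorem 1.** (Informal) *The estimator (2) satisfies $\lim_{c\to0}\operatorname{plim}_{T\to\infty}\hat B^{N+1}=W^{N+1}$, where* plim *is the limit in probability.*

The original version of the next result assumes $\sigma(x)=x$. Our proof does not need this restriction.

**Theorem 2.** (Informal) *In a linear or non-linear network, $\lim_{c\to0}\operatorname{plim}_{T\to\infty}\hat B^i=W^i$ for $1\le i\le N+1$.*

Direct feedback (Nøkland, 2016) sends the output error straight to each layer. Its estimator $\hat B^i_{\rm DFA}$ is (2) with $e^{N+1}$ in place of $\tilde e^i$.

**Corollary 1.** (Informal) *In a linear network, $\lim_{c\to0}\operatorname{plim}_{T\to\infty}\hat B^i_{\rm DFA}=W^{N+1}\cdots W^i$ for $1\le i\le N+1$.*

The assumptions need some care. The original argument takes a certain series to converge, inverts the second moment matrix of the true errors, and moves the limit $c\to0$ inside an expectation. Its printed assumptions, read in their weakest sense, guarantee none of these steps, and on that reading the theorems are false (Appendix B). Our assumptions A2–A4 supply the three steps. Appendix A.1 compares them with the printed ones.

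## 4 Discussion

Consistency rests on the fact that the true gradient is a linear function of the true error one layer above. Neither analyticity nor linearity of the network plays a part. Removing linearity matters, since in a linear network the rank assumption forces $n_1\le\dots\le n_{N+1}$, which excludes networks that narrow towards the output. Our results remain asymptotic and concern fixed $W$. They do not address simultaneous training of $W$ and $B$.

The closest work is Lansdell et al. (2020), whose proof is the only earlier one we know. We retain their view of the problem as least squares consistency, and their top-down induction. Our other ingredients are standard. The identity $\mathbb E[\xi\xi^{\mathsf T}\nabla F]=\nabla F$ underlies random directional derivative methods (Nesterov & Spokoiny, 2017; Baydin et al., 2022). Expanding a network over its paths is familiar from, for instance, Choromanska et al. (2015).

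Other rules also learn feedback weights. They use correlations between adjacent layers (Akrout et al., 2019; Ikemoto, 2026), directional derivatives of the outputs (Bacho & Chu, 2024), or local access to the forward weights (Casnici et al., 2026). Their analyses concern estimators other than (2), which observes each perturbation's effect only through a scalar loss.

## A Proofs

We work in the setting of Section 2, under four assumptions.

- **A1.** The noise is subgaussian: $\mathbb E\exp(a|\xi|^2)<\infty$ for some $a>0$.
- **A2.** For almost every $(x,y)$ there is $K=K(x,y)$ with $|F(u)|\le K\exp(K|u|^2)$ for all $u$.
- **A3.** The matrices $\mathbb E[e^i(e^i)^{\mathsf T}]$ have full rank.
- **A4.** For each $i$ and each fixed $B$, the norm of $\mathcal E^{i-1}(c)(\tilde e^i)^{\mathsf T}$ is bounded by an integrable function of $(x,y)$ that does not depend on $c\in(0,c_0]$.

Write $X\rightsquigarrow A$ if, for every small enough $c>0$, $X$ converges almost surely as $T\to\infty$ to a constant $A_c$, and $A_c\to A$ as $c\to0$. This implies $\lim_{c\to0}\operatorname{plim}_{T\to\infty}X=A$. By continuity, $\rightsquigarrow$ respects sums and products. It also respects inverses when $A$ is invertible, because the invertible matrices form an open set. In particular, the proofs below show that for small $c$ the inverse in (2) almost surely exists for all large $T$.

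**Lemma 1.** *Assume A1, A2 and A4. For each fixed $B$,*
$$\big\langle\hat\lambda^{i-1}(\tilde e^i)^{\mathsf T}\big\rangle\rightsquigarrow(W^i)^{\mathsf T}\,\mathbb E\big[e^i(\tilde e^i)^{\mathsf T}\big].$$

*Proof.* Fix $(x,y)$. As $c\to0$ we have $\hat\lambda^{i-1}\to\xi^{i-1}\xi^{\mathsf T}\nabla F(0)$, whose mean over the noise is $\lambda^{i-1}$. Using differentiability near $0$ and A2 elsewhere, enlarge $K$ so that $|F(u)-F(0)|\le K|u|\exp(K|u|^2)$ for all $u$. Once $Kc^2\le a/2$,
$$|\hat\lambda^{i-1}|\le K|\xi|^2\exp(a|\xi|^2/2),$$
which is integrable by A1. Dominated convergence gives $\mathcal E^{i-1}(c)\to0$.

By the strong law of large numbers, the average in the lemma converges to
$$\mathbb E\big[\big(\lambda^{i-1}+\mathcal E^{i-1}(c)\big)(\tilde e^i)^{\mathsf T}\big].$$
The bias term vanishes as $c\to0$, by A4 and dominated convergence, and $\lambda^{i-1}=(W^i)^{\mathsf T}e^i$. ∎

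**Theorem 1.** *Assume A1–A4, with A3 and A4 needed only for $i=N+1$. Then $\hat B^{N+1}\rightsquigarrow W^{N+1}$.*

*Proof.* Put $e=e^{N+1}=\tilde e^{N+1}$. By (2), Lemma 1 and the strong law,
$$(\hat B^{N+1})^{\mathsf T}\rightsquigarrow(W^{N+1})^{\mathsf T}\,\mathbb E[ee^{\mathsf T}]\,\mathbb E[ee^{\mathsf T}]^{-1}=(W^{N+1})^{\mathsf T}.\qquad∎$$

**Theorem 2.** *Assume A1–A4. For any activation $\sigma$, we have $\hat B^i\rightsquigarrow W^i$ for $1\le i\le N+1$.*

*Proof.* Fix $i$, and let the vector $z$ list the products $d^i_{k_i}\cdots d^N_{k_N}e^{N+1}_{k_{N+1}}$, one for each path $(k_i,\dots,k_{N+1})$ from layer $i$ to the output. It depends only on the data. Unrolling (1) gives
$$\tilde e^i=P(B)\,z,$$
where the entries of the matrix $P(B)$ are fixed polynomials in the entries of $B^{i+1},\dots,B^{N+1}$. Put $P=P(W)$, so that $e^i=Pz$.

Each entry of $z$ is an entry of $\tilde e^i$ for some fixed $B$: take weight one along its path and zero elsewhere. Hence $S=\mathbb E[zz^{\mathsf T}]$ is finite, and Lemma 1 gives
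$$\langle\hat\lambda^{i-1}z^{\mathsf T}\rangle\rightsquigarrow(W^i)^{\mathsf T}\mathbb E[e^iz^{\mathsf T}]=(W^i)^{\mathsf T}PS.\tag{3}$$
By downward induction from Theorem 1, $\hat P=P(\hat B)\rightsquigarrow P$. The matrix $\hat P$ is the same for all samples, so it factors out of the averages in (2):
$$(\hat B^i)^{\mathsf T}=\langle\hat\lambda^{i-1}z^{\mathsf T}\rangle\hat P^{\mathsf T}\big(\hat P\langle zz^{\mathsf T}\rangle\hat P^{\mathsf T}\big)^{-1}\rightsquigarrow(W^i)^{\mathsf T}PSP^{\mathsf T}(PSP^{\mathsf T})^{-1}=(W^i)^{\mathsf T}.$$
Here $PSP^{\mathsf T}=\mathbb E[e^i(e^i)^{\mathsf T}]$ is invertible by A3. ∎

**Corollary 1.** *Assume A1–A4, with A3 needed only for $i=N+1$, and let $\sigma(x)=x$. Then $\hat B^i_{\rm DFA}\rightsquigarrow W^{N+1}\cdots W^i$ for $1\le i\le N+1$.*

*Proof.* Now $z$ consists of copies of the entries of $e=e^{N+1}$, and $(W^i)^{\mathsf T}e^i=(W^{N+1}\cdots W^i)^{\mathsf T}e$. So (3) gives $\langle\hat\lambda^{i-1}e^{\mathsf T}\rangle\rightsquigarrow(W^{N+1}\cdots W^i)^{\mathsf T}\mathbb E[ee^{\mathsf T}]$. Multiply on the right by $\langle ee^{\mathsf T}\rangle^{-1}$. ∎

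This completes the proofs. What follows only relates our assumptions to the original ones.

### A.1 Discussion of assumptions

- **A1** is unchanged.

- **A2** replaces analyticity, and is weaker than what the original proof uses. That proof equates $F$ with its Taylor series and needs $C=\sum_m b_mc^m(m+1)^{(m+1)/2}$ to be finite for some $c>0$, where $b_m=\|D^mF(0)\|/m!$. (It is written for one perturbed coordinate. For several, take the operator norm.) Since $s^m\le\sqrt{m!}\,\exp(s^2/2)$ for $s\ge0$, this gives
$$|F(u)|\le\sum_m b_mc^m(|u|/c)^m\le C\exp\big(|u|^2/(2c^2)\big),$$
which is A2.

  For the Gaussian noise of the original model, A2 can be dropped altogether. Choose $\delta$ so that $|F(u)-F(0)|\le K|u|$ for $|u|\le\delta$. The argument of Lemma 1 applies on the event $|c\xi|\le\delta$. If $\phi_c$ is the density of $c\xi$, the complement contributes at most $c^{-2}\int_{|u|>\delta}|F(u)-F(0)|\,|u^{i-1}|\,\phi_c(u)\,du$. This is finite at $c_0$, since $\mathcal E^{i-1}(c_0)$ exists. It tends to zero because $c^{-2}\phi_c/\phi_{c_0}\to0$ uniformly on $|u|>\delta$.

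- **A3** was originally stated for the sample matrices $\langle\tilde e^i(\tilde e^i)^{\mathsf T}\rangle$. In the final layer that version implies ours, since a null vector of $\mathbb E[ee^{\mathsf T}]$ is almost surely orthogonal to every sample of $e$. So nothing is added for Theorem 1 or Corollary 1. In lower layers, our matrices are the ones inverted in the last step of the original proof of Theorem 2.

- **A4** originally asks that the mean of $\mathcal E^{i-1}(c)(\tilde e^i)^{\mathsf T}$ be bounded. It is invoked to pass from $\mathcal E^{i-1}(c)\to0$ at each data point to convergence of that mean. We use it for the same step and no other, so any condition that licenses this step can replace it. In the cases treated originally, requiring A4 for every $B$ just means requiring it with $e^{N+1}$ in place of $\tilde e^i$.

  One could instead read the original A4 as absolute convergence in mean of the Taylor remainder. That is, $\mathbb E[M|\tilde e^i|]<\infty$, where $M=c_0^{-1}|\xi^{i-1}|\sum_{m\ge2}|F_m(c_0\xi)|$ and $F_m$ is the Taylor term of degree $m$. Homogeneity then gives $|\hat\lambda^{i-1}-\xi^{i-1}\xi^{\mathsf T}\nabla F(0)|\le(c/c_0)M$. Lemma 1 follows at once, and with it all three results.

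The growth and integrability conditions hold for the usual networks. Suppose that $\sigma$ is Lipschitz, that $|\nabla_{\hat y}L|\le C(1+|y|+|\hat y|)$, and that $R=1+|x|+|y|$ has a finite second moment. Then $|\tilde e^i|=O(R)$ and $|F(u)-F(0)|=O(|u|(R+|u|))$. Under A1 this gives $\mathbb E[\,|\hat\lambda^{i-1}|\mid x,y]=O(R)$ uniformly for $c\le1$. Thus A2, A4 and the integrability in Section 2.3 all hold. This covers squared loss with tanh or sigmoid units, and with ReLU units whose inputs are almost surely non-zero.

## B Counterexamples to the weakest reading

Each example has subgaussian noise, an entire loss, sample error matrices of full rank, and a mean remainder bounded uniformly in $c\le1$. Each violates just one of our A2–A4.

The first two use a scalar linear network with $N=1$, $W^1=W^2=1$, $x=0$, and noise on the hidden unit. The loss is $L=\hat y+g(y,\hat y)$, with $g=O(\hat y^3)$ near $0$. Then $e^2=1$ and
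$$\operatorname{plim}_{T\to\infty}\hat B^2=1+\mathbb E[\xi\,g(y,c\xi)]/c.$$

**Theorem 1 fails without domination in A4.** Let $\xi$ be Gaussian, let $y$ have density $y^{-2}$ on $[1,\infty)$, and take $g=\sin^3(y\hat y)$. Substituting $s=cy|\xi|$,
$$\frac{\mathbb E[\xi\,g(y,c\xi)]}{c}=\mathbb E\left[\xi^2\int_{c|\xi|}^\infty\frac{\sin^3s}{s^2}\,ds\right]\longrightarrow\int_0^\infty\frac{\sin^3s}{s^2}\,ds=\tfrac34\log3\ne0.$$
The same substitution shows that $\mathbb E|\mathcal E^1(c)|\le\int_0^\infty|\sin s|^3s^{-2}\,ds<\infty$ for every $c$.

**Theorem 1 fails with analyticity in place of A2.** Let $\xi$ be symmetric, with $|\xi|=a_k=\kappa4^{k^2}$ with probability $p_k\propto\exp(-16^{k^2})$ for $k\ge1$, where $\kappa$ normalizes the variance. The numbers $w_k=p_ka_k^2$ decrease, and $\sum_k w_{k+1}/w_k<\infty$. Let $q$ be the even function whose graph on $[0,\infty)$ consists of tents over the intervals $[a_k,3a_k]$, with peaks $q(2a_k)=1/w_{k+1}$, and is zero elsewhere. Put
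$$Q(c)=\mathbb E[\xi^2q(c\xi)]=\sum_kw_kq(ca_k).$$
For $c\le1$ the first term is zero. Term $k+1$ is at most $1$ if $c\in4^{-2k-1}[1,3]$, and at most $w_{k+1}/w_k$ otherwise. These intervals are disjoint, so $Q$ is bounded on $(0,1]$. But $Q\ge1$ at their midpoints, which tend to $0$.

Every continuous real function on $\mathbb R$ is a uniform limit of entire functions that are real on $\mathbb R$ (Carleman, 1927). So there is an entire $\psi$ with $0\le\psi(u)-q(u)/u^2\le1$ on $\mathbb R$. For $g=\hat y^3\psi(\hat y)$ we obtain $\mathcal E^1(c)=Q(c)+O(c^2)$, which is bounded and does not tend to zero.

**Theorem 2 fails with sample rank in place of A3.** Take a linear network with $N=1$, $W^2=\operatorname{diag}(1,0)$ and $W^1=\operatorname{diag}(1,\alpha)$. Use squared loss, $x=0$, $y\sim\mathcal N(0,I_2)$, and Gaussian noise on the input and hidden layers. The bias is zero.

For $T\ge2$ the sample matrix of $e^2$ is almost surely invertible. Given the data, $\det\hat B^2$ is a polynomial in the noise. It is non-zero when only two samples are perturbed, their vectors $\xi^1$ are linearly independent, and both perturbations change the loss. So $\hat B^2$ is almost surely invertible, and hence so is the sample matrix of $\tilde e^1$. Yet nothing in (2) depends on $\alpha$, so $\hat B^1$ can converge to $W^1$ for at most one value of $\alpha$.
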